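# When can least squares be uniformly improved? Outlier thresholds in the normal mean shift model

Claude

*Autonomous unpublished manuscript*

**Abstract:** A fully efficient robust estimator matches least squares, asymptotically, when there are no outliers. We ask whether an estimator can do better than least squares at every parameter value, with or without outliers. The setting is the mean shift model with normal errors of unknown variance, a fixed $n\times p$ design in general position, $p\ge3$, at most $m$ outliers, and squared prediction loss. Suppose that each outlier is shifted by at least a given positive multiple of the error standard deviation. If $m>3p/2-1$, least squares is admissible, however large that multiple is. If $m<3p/2-1$ and $n\ge14m(p+1)$, it is strictly dominated by an estimator that withstands the replacement of $\lfloor(n-p)/2\rfloor$ responses. The value $m=3p/2-1$, for even $p$, is left open. If shifts may be arbitrarily small, then under the same sample size condition domination holds for $p\ge8m+1$, and one possible outlier moves Stein's critical dimension from three to exactly nine, or to seven when the variance is known. For Gaussian designs with $n\ge7p$, domination holds with high probability when $m\log(en/m)$ is at most a small multiple of $p$.

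*Key words and phrases:* Admissibility, Breakdown point, Full efficiency, Mean shift model, Outliers, Stein phenomenon

## 1 Introduction

Protection against outliers is usually treated as insurance, paid for by some loss of accuracy (Anscombe, 1960). We study whether the payment can be avoided altogether. Our model is $y_i=X_i\beta+\gamma_i+\sigma\epsilon_i$, where observation $i$ is an outlier if $\gamma_i\ne0$. She and Owen (2011) and Kong, Bondell and Wu (2018) fit this model by penalizing the shifts.

Kong, Bondell and Wu seek an estimator that loses nothing on clean data and stays bounded under heavy contamination. Gervini and Yohai (2002) and Bondell and Stefanski (2013) have the same aim, and Maronna and Yohai (2015) pursue it in finite samples. Minimax theory for contaminated responses, as in Diakonikolas et al. (2026), describes the worst case. None of these criteria tells a user of least squares that switching to a robust method can never hurt. That would require the robust estimator to dominate least squares over the whole mean shift model.

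Without outliers, least squares can be dominated exactly when $p\ge3$ (Stein, 1956; James and Stein, 1961); see Brown (1971) for the general theory and Dicker (2011) for random designs. Nuisance parameters can affect such conclusions (Berger, 1976; Brown, 1979). Green and Strawderman (1991) improve an unbiased estimator by shrinking it toward one that may be biased. Here the estimator to be improved is itself the biased one. We know of no earlier result on its admissibility under sparse shifts.

We obtain three results for normal errors, squared prediction loss, designs in general position and at most $m$ outliers.

First, let $p\ge3$ and let the outliers be *gross*, meaning that each nonzero shift is at least $\pi\sigma$ in size for a given $\pi>0$. Least squares is admissible if $m>3p/2-1$. It is dominated by a high breakdown estimator if $m<3p/2-1$ and $n\ge14m(p+1)$. This threshold depends on neither the design nor $\pi$. In particular, with $p$ fixed and a positive fraction of gross outliers, the main regime of Kong, Bondell and Wu, no uniform improvement exists in large samples.

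Second, let the shifts have arbitrary size, and again take $n\ge14m(p+1)$. Least squares is dominated if $p\ge8m+1$. For one outlier this bound is exact, so the critical dimension is nine. It is seven if $\sigma$ is known, whereas knowledge of $\sigma$ does not change the critical dimension in Stein's problem.

Third, for Gaussian designs with $p$ proportional to $n$ and $n\ge7p$, a uniform improvement exists with high probability against a small positive fraction of outliers.

These are exact risk comparisons, and the differences in risk may be very small at some parameter values. Our estimators sum over subsets of the data and serve to prove existence. We report no numerical work.

Section 2 constructs the estimator for gross outliers. Section 3 states the thresholds and the breakdown and equivariance properties. Section 4 treats high dimensional designs. All proofs are in the supplementary material at the end.

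## 2 Methodology

Let
$$y=X\beta+\gamma+\sigma\epsilon,\qquad \epsilon\sim N(0,I_n),$$
where $X$ is a fixed $n\times p$ matrix of rank $p$. For $1\le m\le n$ and $\pi\ge0$, the model $\mathcal M(m,\pi)$ consists of all $(\beta,\gamma,\sigma)$ with $\sigma>0$ such that $\gamma$ has at most $m$ nonzero entries, each satisfying $|\gamma_i|\ge\pi\sigma$.

Let $\mathcal X$ be the column space of $X$, let $\mathcal N=\mathcal X^\perp$, and let $H$ and $M$ be the orthogonal projections onto them. Write $|\cdot|$ for the Euclidean norm and $e_i$ for the coordinate vectors, and put
$$\theta=X\beta,\quad z=Hy,\quad r=My,\quad b=H\gamma,\quad \rho=M\gamma,\quad \mu=\theta+b .$$
Then $z$ and $r$ are independent, with means $\mu$ and $\rho$.

The risk of $\hat\beta$ is $E|X\hat\beta-\theta|^2$, so least squares has risk $p\sigma^2+|b|^2$. We say that $\hat\beta$ *dominates with a margin* if there are constants $c>0$ and $0<\kappa<p$ such that, throughout the model,
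$$E|X\hat\beta-\theta|^2\le p\sigma^2+|b|^2-c\sigma^2(1+|\mu|/\sigma)^{-\kappa}. \tag{1}$$

We use two conditions.

**Condition (A).** Every $p$ rows of $X$ are linearly independent (general position).

**Condition (B).** $n\ge14m(p+1)$.

### 2.1 Detecting a given set of outliers

Call a vector in $\mathcal N$ a contrast, and let $\mathcal N_B$ be the space of contrasts supported in the index set $B$. Under (A) it has dimension $(|B|-p)_+$. When $|B|=p+1$, let $c_B$ be a unit vector spanning it.

Fix $S$ with $|S|\le m$. By (B) we can reserve the following disjoint sets of rows outside $S$:

- for each $i\in S$, ten blocks of size $p+1$, labelled $B_{is}$ $(1\le s\le4)$ and $B_{ist}$ $(1\le s<t\le4)$;
- a set $D_1$ of size $2p$;
- a set $D_2$ of size $p+m+1$.

By (A) there is a contrast $v_{is}$ supported in $\{i\}\cup B_{is}$ whose $i$th entry is 1 and for which $\langle v_{is},c_{B_{is}}\rangle=1$. Define
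$$\ell_{is}=v_{is}+\sum_{t>s}c_{B_{ist}}-\sum_{t<s}c_{B_{its}}\quad(1\le s\le4),\qquad \ell_{i0}=\ell_{i1}-|\ell_{i1}|^2c_{B_{i1}} .$$
The contrasts $\ell_{is}$, for $i\in S$ and $0\le s\le4$, are mutually orthogonal. If $\gamma$ is supported in $S$, then $\langle\ell_{is},\gamma\rangle=\gamma_i$. Adding and subtracting noise to create independence is a familiar device (Rasines and Young, 2023). Here the noise comes from other observations, so $\sigma$ need not be known.

From these contrasts we form a detector, a scale estimate and an estimate of the bias of least squares:
$$\chi_S=\prod_{i\in S}\prod_{s=1}^4\operatorname{sign}\langle\ell_{is},y\rangle,\qquad
\tau_S=\min_{B\subset D_2,\ |B|=p+1}|\langle c_B,y\rangle|,\qquad
\hat b_S=\sum_{i\in S}\langle\ell_{i0},y\rangle He_i+\zeta_S .$$
Here $\zeta_S\in\mathcal X$ is a linear function of the projection of $y$ onto $\mathcal N_{D_1}$. It is chosen so that the covariance of $\hat b_S$ is a positive multiple of the identity on $\mathcal X$, which is possible because $\dim\mathcal N_{D_1}=p$.

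By orthogonality, the factors of $\chi_S$, together with $\tau_S$, $\hat b_S$ and $z$, are independent at every parameter value.

### 2.2 The estimator

For an orthogonal projection $P$ of rank $p'$ onto a subspace of $\mathcal X$, and for $\alpha\ge0$, define
$$A_{\alpha,P}(\omega)=(p'-1-\alpha|P\omega|^2)P+\alpha(P\omega)(P\omega)^{\rm T},\qquad A_\alpha=A_{\alpha,H}.$$
Set
$$K=1+(m-p)_+,\qquad \alpha_k=\min(K+m-k,\ 2K-1),\qquad Y_S=(|z|^2+\tau_S^2)^{1/2}.$$
Let $g_\emptyset=\tau_\emptyset^{2K}Y_\emptyset^{-2K}z$. For $|S|=k\ge1$, let
$$g_S=\chi_S\,\tau_S^{\alpha_k+1}Y_S^{-\alpha_k}\left\{A_{\alpha_k}(z/Y_S)\frac{\hat b_S}{|\hat b_S|}+\eta\,1(k>p)\frac{\tau_S\,z}{Y_S^2}\right\}.$$
These expressions are set to zero on the null sets where they are undefined. The estimator is
$$X\hat\beta=z-a\sum_{|S|\le m}\lambda^{|S|}g_S. \tag{2}$$

The first part of $g_S$ removes some of the bias when $S$ is the outlier set. The second part is Stein shrinkage. It is needed because more than $p$ outliers can cancel one another and leave no bias to remove.

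### 2.3 Robust safeguard and tuning constants

Let $\tilde\theta$ be the fitted vector of least trimmed squares (Rousseeuw, 1984) with $h=\lceil(n+p)/2\rceil$ retained observations, and let $\tilde\tau^2$ be the minimized sum of squares. Given an estimator $\hat\beta$, define $X\hat\beta^*$ as the projection of $X\hat\beta$ onto the ball in $\mathcal X$ with centre $\tilde\theta$ and radius
$$\Lambda=L_0\,\tilde\tau^{1-s}(\tilde\tau+|\tilde\theta|)^{s},\qquad s=p/(h-p). \tag{3}$$
Keeping an efficient fit near a robust one follows Maronna and Yohai (2015); see also Oldford (1983). Our radius grows with the signal so that the margin in (1) covers its cost.

The constants are chosen in this order: $\eta$ small, $\lambda$ large, $a$ small, $L_0$ large. They depend only on $X$, $m$ and $\pi$.

## 3 Theoretical results

### 3.1 Gross outliers

**Theorem 1.** *Assume (A), $p\ge3$, $3p/2-1<m\le n$ and $\pi\ge0$. Suppose that the risk of an estimator is at most that of least squares at every point of $\mathcal M(m,\pi)$ with $\sigma=1$. Then it equals least squares almost everywhere. Hence least squares is admissible, whether or not $\sigma$ is known.*

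**Theorem 2.** *Assume (A), (B), $p\ge3$, $1\le m<3p/2-1$ and $\pi>0$. With suitable constants, the estimator (2) dominates least squares with a margin on $\mathcal M(m,\pi)$.*

**Remark.** Under (A) and (B), these theorems decide every $m$ when $p$ is odd. When $p$ is even they leave the single value $m=3p/2-1$, which we do not decide.

The following account of the threshold is informal. Let $R$ be the size of the signal. Suppose $p+1$ outliers nearly cancel. Shrinkage that gains $R^{-\kappa}$ then needs a bias correction of strength $R^{2-\kappa}$. That correction is itself biased when one more outlier is present, and its repair must be $R$ times stronger. With $m$ outliers the last correction has strength $R^{K-\kappa}$, so its variance is covered only if $\kappa\ge2K$. Shrinkage requires $\kappa<p$, and $2K<p$ is the condition of Theorem 2. The proof of Theorem 1 shows that every estimator is subject to this chain.

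### 3.2 Outliers of arbitrary size

**Theorem 3.** *Consider $\mathcal M(m,0)$ with $m\ge1$.*

*(i) For every design of rank $p$, least squares is admissible if $p\le8$. If $\sigma$ is known, it is admissible if $p\le6$.*

*(ii) Under (A) and (B), if $p\ge8m+1$, some estimator dominates least squares with a margin.*

*(iii) Under (A) and (B), if $m=1$, $\sigma$ is known and $p\ge7$, some estimator has strictly smaller risk than least squares everywhere.*

**Corollary 1.** *Assume (A) and $n\ge14(p+1)$, and allow at most one outlier, of arbitrary size. If $\sigma$ is unknown, least squares is inadmissible if and only if $p\ge9$. If $\sigma$ is known, it is inadmissible if and only if $p\ge7$.*

The two cases differ because a small shift of random sign and position imitates an increase in $\sigma$ up to third moments.

### 3.3 High breakdown point

The design is fixed, so breakdown here refers to replacement of responses.

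**Theorem 4.** *Assume (A), $n>3p$ and $m\le\lfloor(n-p)/2\rfloor$. Let $\hat\beta$ dominate least squares with a margin on $\mathcal M(m,\pi)$. For large enough $L_0$, the estimator $\hat\beta^*$ has the following properties.*

*(i) Its risk is strictly smaller than that of least squares throughout $\mathcal M(m,\pi)$.*

*(ii) Its breakdown point is at least $(\lfloor(n-p)/2\rfloor+1)/n$. It returns $\beta$ whenever $y_i=X_i\beta$ for at least $h$ observations.*

*(iii) For every $\gamma$ with at most $\lfloor(n-p)/2\rfloor$ nonzero entries, its risk is at most $C\sigma^2(1+|\theta|/\sigma)^{4p/(n-p)}$, where $C$ does not depend on $(\beta,\gamma,\sigma)$.*

Condition (B) implies the two sample size requirements. Theorem 4 therefore applies to the estimators of Theorems 2 and 3(ii).

### 3.4 Equivariance properties

The estimator (2) is scale equivariant. It is also affine equivariant, since its construction uses $X$ only through $\mathcal X$. The safeguard preserves both properties when ties in least trimmed squares are broken equivariantly.

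Regression equivariance cannot be added. At $\gamma=0$, least squares already has the smallest risk among regression equivariant estimators.

## 4 Extension to the high dimensional case

Condition (B) allows $m$ of order $p$ only when $n$ is at least of order $p^2$. For typical Gaussian designs it can be dropped.

**Theorem 5.** *There is an absolute constant $c_0>0$ with the following property. Let the rows of $X$ be independent $N(0,\Sigma)$ vectors with $\Sigma$ nonsingular. Suppose that $n\ge7p$ and $m\log(en/m)\le c_0p$. Then, with probability at least $1-2e^{-c_0p}$ over $X$, there is an estimator with properties (i)–(iii) of Theorem 4 on $\mathcal M(m,0)$, the risks being conditional on $X$.*

By Theorem 1, uniform improvement against a fixed fraction of outliers requires $p$ to be of order $n$. Theorem 5 shows that this suffices for Gaussian designs, provided $n\ge7p$ and the fraction is small enough in terms of $p/n$.

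## Supplementary material

Constants $c,C>0$ may change from line to line. They may depend on $X$, $m$ and $\pi$, but not on $(\beta,\gamma,\sigma)$. Divergences and integrals in $z$, $\mu$ or $\theta$ are taken in $\mathcal X$, which we identify with $\mathbb R^p$.

### S1 Auxiliary lemmas

Write an estimator as $X\hat\beta=z-g(y)$. If $E|g|^2<\infty$, the risk of least squares minus the risk of $\hat\beta$ is
$$2q(g)-E|g|^2,\qquad\text{where}\quad q(g)=E\langle g,z-\theta\rangle=\sigma^2\operatorname{div}_\mu Eg+\langle b,Eg\rangle. \tag{4}$$
For the functions that we construct, $\operatorname{div}_\mu Eg=E\operatorname{div}_zg$ (Stein, 1981).

**Lemma 1.** *Let $Y=(|z|^2+\tau^2)^{1/2}$ with $\tau>0$ fixed, and let $\xi\in\mathcal X$ and $|\omega|\le1$. Then*
$$\operatorname{div}\{Y^{-\alpha}A_{\alpha,P}(z/Y)\xi\}=0,\qquad \langle\xi,A_{\alpha,P}(\omega)\xi\rangle\ge(p'-1-\alpha)|P\xi|^2,$$
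$$(p'-\alpha)Y^{-\alpha}\le\operatorname{div}(Y^{-\alpha}Pz)\le p'Y^{-\alpha}.$$

*Proof.* We may assume $P\xi=\xi$. The first field equals $(p'-1)Y^{-\alpha}\xi-\alpha Y^{-\alpha-2}w$, where $w=|Pz|^2\xi-\langle\xi,z\rangle Pz$. We have $\langle w,z\rangle=0$ and $\operatorname{div}w=-(p'-1)\langle\xi,z\rangle$, so the two divergences cancel. The second claim follows from the definition. The last divergence equals $Y^{-\alpha}(p'-\alpha|Pz|^2/Y^2)$. ∎

**Lemma 2.** *If $\gamma$ has at most $|S|$ nonzero entries and its support is not $S$, then $\langle\ell_{is},\gamma\rangle=0$ for some $i\in S$ and $s\in\{1,2,3\}$.*

*Proof.* Group each $i\in S$ with its ten blocks. If all these inner products were nonzero, each of the $|S|$ disjoint groups would meet the support of $\gamma$, and so would contain exactly one support point. An index other than $i$ lies in the supports of at most two of $\ell_{i1},\ell_{i2},\ell_{i3}$. The support point in the group of $i$ would therefore be $i$ itself. ∎

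**Lemma 3.** *Let $\mathcal F$ be a family of entire functions on $\mathbb C^l$ that is uniformly bounded on each bounded set. Let $\mathcal B$ be a ball in $\mathbb R^l$, let $\mathcal D\subset\mathbb C^l$ be bounded, and let $0<\delta<1$. Then $\sup_{\mathcal D}|U|\le C(\sup_{\mathcal B}|U|)^{1-\delta}$ for all $U\in\mathcal F$, with $C$ independent of $U$.*

*Proof.* Put $w=\sup_{\mathcal B}|U|$. We may assume $0<w<1$. Bernstein's growth inequality, applied to each coordinate of a cube inside $\mathcal B$, gives $\sup_{\mathcal D}|F|\le C_0^N\sup_{\mathcal B}|F|$ for polynomials $F$ of degree at most $N$, with $C_0\ge1$.

For any fixed $t>1$, Cauchy's estimates show that the Taylor polynomial of degree $N$ approximates $U$ on $\mathcal B\cup\mathcal D$ within $C_tt^{-N}$. Hence
$$\sup_{\mathcal D}|U|\le C_0^N(w+2C_tt^{-N}).$$
Take $t$ with $C_0\le t^\delta$, and $N=\lceil\log(1/w)/\log t\rceil$. ∎

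The next lemma is a form of the Hecke–Bochner identity (Stein and Weiss, 1971, Chapter IV).

**Lemma 4.** *Let $f$ be a homogeneous harmonic polynomial of degree $j$ on $\mathbb R^d$, and let $r\sim N(\rho,I_d)$. For measurable $\psi$ of polynomial growth,*
$$E\{f(r)\psi(|r|^2)\}=f(\rho)\,E\psi\{\chi^2_{d+2j}(|\rho|^2)\}.$$

*Proof.* Take $\psi(x)=e^{-tx}$. Completing the square and using the mean value property, both sides equal $f(\rho)(1+2t)^{-d/2-j}\exp\{-t|\rho|^2/(1+2t)\}$. Uniqueness of Laplace transforms gives the general case. ∎

### S2 Proof of Theorem 1

We integrate the risk inequality against increasingly flat weights, in the tradition of Blyth (1951), and use descending induction on the number of outliers.

Here $m\ge p+1$, $K=m-p+1$ and $2K>p$. Choose a contrast $\gamma^*$ with $p+1$ nonzero entries, each larger than $\pi$ in absolute value. Put
$$V(\mu)=E|g(\mu+\gamma^*+\epsilon)|^2,\qquad u(\mu,\rho)=Eg(\mu+\rho+\epsilon).$$
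Both risks are at most $p$ at $\gamma^*$, so $V\le4p$. Suppose that $g$ is not zero almost everywhere. Then $V>0$ everywhere.

Express $u$ through the likelihood ratio of $\rho$ to $\gamma^*$. This extends $u$ to an entire function of $\rho$ in the complexification of $\mathcal N$. By the Cauchy–Schwarz inequality,
$$|u(\mu,\rho)|\le V(\mu)^{1/2}\exp(|\rho-\gamma^*|^2/2).$$
The same bound holds, up to a constant, for first derivatives in $\mu$.

Let $q(\mu,\gamma)=\operatorname{div}_\mu u(\mu,M\gamma)+\langle H\gamma,u(\mu,M\gamma)\rangle$. By (4), $q(\mu,\gamma)\ge0$ for every $\gamma$ in the model, and $q(\mu,\gamma^*)\ge V(\mu)/2$.

*Step 1: weighted averages.* Let $\varphi(\mu)=\exp\{-(1+|\mu|^2)^{1/2}\}$. Every partial derivative $\varphi_I$ satisfies $|\varphi_I|\le C_I\varphi$. For $R\ge1$ define $W=\int\varphi(\mu/R)V^{1/2}d\mu$ and
$$U_I(\rho)=\frac1W\int\varphi_I(\mu/R)u(\mu,\rho)\,d\mu,\qquad Q_I(\gamma)=\frac1W\int\varphi_I(\mu/R)q(\mu,\gamma)\,d\mu .$$
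For each $I$, the entire functions $U_I$ are bounded on bounded sets, uniformly in $R$.

Write $I+l$ for $I$ with one more derivative in coordinate $l$. Integration by parts gives
$$Q_I(\gamma)=\langle H\gamma,U_I(M\gamma)\rangle-R^{-1}\sum_{l=1}^p\{U_{I+l}(M\gamma)\}_l. \tag{5}$$
Since $q\ge0$ in the model,
$$|Q_I(\gamma)|\le C_IQ_0(\gamma)\qquad\text{for every $\gamma$ in the model.} \tag{6}$$

Write $O^*(R^{-j})$ for a quantity that is $O(R^{-j+\delta})$ as $R\to\infty$, for every $\delta>0$. We prove the following for $k=m,m-1,\ldots,p+1$.

*Claim $(k)$.* For every $I$ and every $S$ with $|S|=k$, we have $U_I=O^*(R^{-(m+1-k)})$ uniformly on bounded subsets of the complexification of $\mathcal N_S$.

Fix $S$ with $|S|=k$, put $j=m+1-k$, and assume Claims $(k+1),\ldots,(m)$. By (A), no coordinate in $S$ vanishes identically on $\mathcal N_S$. Hence $\mathcal N_S$ contains a closed ball $\mathcal B$ of positive radius on which all these coordinates exceed $\pi$ in absolute value. The bounds below are uniform in $\gamma_0\in\mathcal B$.

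*Step 2: derivatives are controlled by larger supports.* Fix $S_0\subset S$ of size $p$. The vectors $c_{S_0\cup\{i\}}$, $i\notin S_0$, form a basis of $\mathcal N$. Consider a partial derivative at $\gamma_0$ of order $s$ in this basis, where $1\le s<j$. It is a derivative within $\mathcal N_{S'}$ for some $S'\supset S$ of size $k+s\le m$.

By Claim $(k+s)$ and Cauchy's estimates, this derivative of $U_I$ is $O^*(R^{-(j-s)})$. Derivatives of order $j$ are bounded on bounded sets. Taylor's formula gives
$$U_I(\gamma_0+\Delta)=U_I(\gamma_0)+O^*(R^{-j})\qquad\text{for }\Delta\in\mathcal N,\ |\Delta|=O(1/R). \tag{7}$$

*Step 3: perturbing the bias.* Let $\xi\in\mathcal X$ be a unit vector. Since $k\ge p$, there is a vector $v$ supported in $S$, of bounded length, with $Hv=\xi$. Put $\gamma_\pm=\gamma_0\pm(L/R)v$ for a constant $L$. Both vectors are in the model when $R$ is large. By (5) and (7),
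$$Q_I(\gamma_\pm)=Q_I(\gamma_0)\pm(L/R)\langle\xi,U_I(\gamma_0)\rangle+O^*(R^{-j-1}).$$
Subtract these two equations and apply (6). Then use their sum with $I=0$. Since $\xi$ is arbitrary, we get
$$|U_I(\gamma_0)|\le (C_I/L)\,RQ_0(\gamma_0)+O^*(R^{-j}). \tag{8}$$

Because $H\gamma_0=0$, equation (5) gives $RQ_0(\gamma_0)\le\sum_l|U_{0+l}(\gamma_0)|$. Take $L=2\sum_lC_{0+l}$ and insert (8). This yields
$$Q_0(\gamma_0)=O^*(R^{-j-1}). \tag{9}$$
Now (8) gives $U_I=O^*(R^{-j})$ on $\mathcal B$ for every $I$. Lemma 3 extends this to Claim $(k)$.

*Step 4: conclusion.* Apply (9) with $k=p+1$ and a ball centred at $\gamma^*$. It gives $Q_0(\gamma^*)=O^*(R^{-K})$. We also have
$$\int\varphi(\mu/R)V\,d\mu\le2WQ_0(\gamma^*),\qquad W^2\le CR^p\int\varphi(\mu/R)V\,d\mu .$$
Therefore $\int\varphi(\mu/R)V\,d\mu=O^*(R^{p-2K})$, which tends to zero. But this integral is positive and increasing in $R$, a contradiction. ∎

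### S3 Proof of Theorem 2

The assumptions give $2K\le p-1$. By scale equivariance take $\sigma=1$, and put $R=1+|\mu|$.

*Moment bounds.* Some subset of $D_2$ of size $p+1$ contains no outlier, so $\tau_S\le|\epsilon|$. A union bound gives $\Pr(\tau_S\le t)\le Ct$ for every $\gamma$. It follows that, for fixed $i\ge l\ge0$,
$$cR^{-l}\le E(\tau_S^iY_S^{-l})\le CR^{-l}. \tag{10}$$
For the upper bound, use $R\le1+|z|+|\epsilon|$ to get $R\tau_S/Y_S\le1+2|\epsilon|$. For the lower bound, note that $\tau_S\ge c$ and $|\epsilon|\le C$ hold together with probability at least $1/2$.

Lemma 1 and (10) show that, for every $S'$ of size $j$ and every $\gamma$ in the model,
$$E|g_{S'}|^2\le CR^{-2\alpha_j},\qquad |q(g_{S'})|\le CR^{-\alpha_j}(|b|+R^{-1}). \tag{11}$$

Now let $\gamma$ have support $S$ of size $k$. If $|S'|\ge k$ and $S'\ne S$, Lemma 2 shows that one factor of $\chi_{S'}$ has mean zero. By independence, $q(g_{S'})=0$. It remains to compare $S$ with smaller sets.

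*Case $k=0$.* Here $b=0$. Lemma 1 and (10) give $q(g_\emptyset)\ge cR^{-2K}$.

For $k\ge1$ we need two more facts. First, $E\chi_S\ge c$. Indeed, the four factors belonging to $i$ have means with the sign of $\gamma_i$, and these means are bounded away from zero because $|\gamma_i|\ge\pi$.

Second, $\hat b_S$ is spherical normal with mean $b$, so
$$E(\hat b_S/|\hat b_S|)=w\,b\qquad\text{with }w\ge c/(1+|b|).$$
To see this, let $Z=\hat b_S-b$ and let $\xi$ be a unit vector. The length of the expectation is the derivative of $t\mapsto E|t\xi+Z|$ at $t=|b|$. This function is smooth and even, with a positive second derivative.

Since $\alpha_k\le p-2$, Lemma 1 also gives $\langle b,A_{\alpha_k}b\rangle\ge|b|^2$.

*Case $1\le k\le p$.* By (A), $|b|\ge c|\gamma|\ge c\pi$. The field $g_S$ has zero divergence, so $q(g_S)\ge cR^{-\alpha_k}|b|$. For $j<k$ we have $\alpha_j\ge\alpha_k$, and (11) gives $|q(g_{S'})|\le Cq(g_S)$. Moreover $q(g_S)\ge cR^{-2K}$.

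*Case $k>p$.* Now $\alpha_k+2\le2K<p$. By Lemma 1 and (10),
$$q(g_S)\ge (E\chi_S)R^{-\alpha_k}\left\{\frac{c|b|^2}{1+|b|}+\eta\left(\frac c{R^2}-\frac{C|b|}R\right)\right\}.$$
For every $\delta>0$,
$$|b|/R\le\delta R^{-2}+C_\delta|b|^2/(1+|b|), \tag{12}$$
as is seen by treating $|b|\le1$ and $|b|>1$ separately. A small fixed $\eta$ therefore gives
$$q(g_S)\ge cR^{-\alpha_k}\{|b|^2/(1+|b|)+R^{-2}\}\ge cR^{-2K}.$$
For $j<k$ we have $\alpha_j\ge\alpha_k+1$. So (11) and (12) again give $|q(g_{S'})|\le Cq(g_S)$.

*Conclusion.* For large $\lambda$, the sum $G=\sum\lambda^{|S'|}g_{S'}$ satisfies $q(G)\ge cR^{-2K}$ throughout the model. Every $\alpha_j$ is at least $K$, so $E|G|^2\le CR^{-2K}$. By (4), the gain of (2) over least squares is at least $(2ca-Ca^2)R^{-2K}$. A small $a$ gives (1) with $\kappa=2K$. ∎

### S4 Proof of Theorem 3

**Part (i).** Suppose that $\hat\beta$ is nowhere worse than least squares on $\mathcal M(1,0)$. If $\sigma$ is known, take $\sigma=1$. Put
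$$V(\theta)=E|g(\theta+\epsilon)|^2\le4p,\qquad u(x)=Eg(x+\epsilon)\quad(x\in\mathbb R^n),$$
$$q(\theta;\gamma,\sigma^2)=E\langle g(\theta+e),He\rangle,\qquad e\sim N(\gamma,\sigma^2I_n).$$
Differentiating the likelihood ratio shows that, near $(\gamma,\sigma^2)=(0,1)$, each derivative of $q$ in $(\gamma,\sigma^2)$ is bounded by $CV(\theta)^{1/2}$. The same holds for each derivative of $u$ at $\theta$. By (4), $q_0(\theta)=q(\theta;0,1)=\operatorname{div}u(\theta)$ is at least $V(\theta)/2$.

Let $\varphi_R(\theta)=\varphi(\theta/R)$, with $\varphi$ as in S2. Put $N=\int\varphi_Rq_0$ and $W=\int\varphi_RV^{1/2}$.

If $\sigma$ is unknown, set $\sigma_t^2=1-t^2/n$ and $k=4$. If it is known, set $\sigma_t=1$ and $k=3$. For small $t$,
$$0\le q_i(t):=q(\theta;te_i,\sigma_t^2)=q_0+a_it+a_i't^2+a_i''t^3+O(t^4V^{1/2}).$$
In the first case, the heat equation $\partial_{\sigma^2}q=\Delta_\gamma q/2$ gives $\sum_ia_i'=0$. In the second case, the identity
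$$q(\theta;\gamma,1)=\operatorname{div}u(\theta+\gamma)+\langle H\gamma,u(\theta+\gamma)\rangle \tag{13}$$
gives $\sum_ia_i'=\operatorname{div}(u+\Delta u/2)$, where $\Delta$ is the Laplacian on $\mathbb R^n$. Its integral against $\varphi_R$ is $O(W/R)$.

In both cases, for fixed $L$, large $R$ and $|t|\le2L/R$,
$$\sum_i\int\varphi_R\{q_i(t)+q_i(-t)\}\le2nN+C_LR^{-k}W .$$
Every term on the left is nonnegative. Also,
$$12ta_i=8\{q_i(t)-q_i(-t)\}-\{q_i(2t)-q_i(-2t)\}+O(t^4V^{1/2}).$$
With $t=L/R$ and $\mathbf a=(a_1,\ldots,a_n)^{\rm T}$, these two displays give
$$R^{-1}\int\varphi_R|\mathbf a|\le CN/L+C_LR^{-k}W .$$

Differentiating (13) along $\mathcal X$ gives $H\mathbf a=\nabla q_0+u$. Integrating by parts twice,
$$N=-\int\langle\nabla\varphi_R,\mathbf a\rangle-\int q_0\operatorname{div}\nabla\varphi_R\le C(L^{-1}+R^{-2})N+C_LR^{-k}W .$$
Fix a large $L$. Then for all large $R$,
$$\int\varphi_RV\le2N\le CR^{-k}W. \tag{14}$$

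Let $p\le2k$. Since $W^2\le CR^p\int\varphi_RV$, inequality (14) shows that $V$ is integrable. The functions $R^{-k}\varphi_R$ are bounded in $L^2$ and tend to zero uniformly, so they tend to zero weakly. Thus $R^{-k}W\to0$. By (14), $\int V=0$, and $g=0$ almost everywhere.

**Part (ii).** The following lemma is also used for Theorem 5.

**Lemma 5.** *Let $K\ge2$ be an integer with $2K<p$. Suppose there are finitely many homogeneous harmonic polynomials $f_j$ of degree $K-1$ on $\mathcal N$, projections $P_j$ and vectors $\xi_j\in\mathcal X$ such that*
$$\sum_jf_j(M\gamma)\langle H\gamma,A_{K,P_j}(\omega)\xi_j\rangle>0 \tag{15}$$
*whenever $|\omega|\le1$ and $\gamma\ne0$ has at most $m$ nonzero entries. Then some estimator satisfies (1) on $\mathcal M(m,0)$ with $\kappa=2K$.*

*Proof.* Take $g=ag_1+a^{3/2}g_0$ with $0<a<1$, where
$$g_1=|r|^2|y|^{-K}\sum_jf_j(r)A_{K,P_j}(z/|y|)\xi_j,\qquad g_0=|r|^{2K}|y|^{-2K}z .$$
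The estimator is scale equivariant, so let $\sigma=1$. Put $T=1+|\rho|$, $R=T+|\mu|$ and $v=|\gamma|R$. Then $T^2\le2(1+v)$.

For fixed $i\ge0$ and $0\le l<p$,
$$cT^iR^{-l}\le E(|r|^i|y|^{-l})\le CT^iR^{-l}.$$
For the upper bound, use $|r|\le T(1+|\epsilon|)$ and $R/|y|\le C\{1+(1+|\epsilon|)/|z|\}$. Then apply Hölder's inequality, noting that $E|z|^{-l'}$ is bounded for $l'<p$. For the lower bound, $|r|\ge cT$ and $|y|\le CR$ hold together with probability at least $1/2$. Both bounds remain valid when the dimension of $r$ is enlarged as in Lemma 4.

By compactness and homogeneity, the left side of (15) is at least $c|\gamma|^K$. By Lemma 1, $\operatorname{div}_zg_1=0$. Lemma 4, applied conditionally on $z$, now gives
$$q(g_1)\ge c|\gamma|^KT^2R^{-K}\ge c(T/R)^{2K}v^K(1+v)^{1-K}.$$
Lemma 1 also gives $q(g_0)\ge(T/R)^{2K}(c-Cv)$.

Both $|g_0|$ and $|g_1|$ are at most $C|r|^{K+1}|y|^{-K}$, so $E|g|^2\le Ca^2(T/R)^{2K}(1+v)$. Hence
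$$(R/T)^{2K}\{2q(g)-E|g|^2\}\ge ca\,v^K(1+v)^{1-K}+a^{3/2}(c-Cv)-Ca^2(1+v).$$
Let $a$ be small. For $v\le c/(2C)$, the second term dominates the third. For larger $v$, the first term is at least a constant times $a(1+v)$ and dominates both others. So the right side is bounded below by a positive constant. Finally, $T/R\ge1/(1+|\mu|)$. ∎

We now verify (15) with $K=4m$. Let $1\le|S|=k\le m$ and fix $i_0\in S$. Choose $\ell'\in\mathcal N_{D_1}$ with $|\ell'|=|\ell_{i_04}|$. Identifying contrasts with linear forms, set
$$f_S=\prod_{i\in S}\ell_{i1}\ell_{i2}\ell_{i3}\ \prod_{i\in S\setminus\{i_0\}}\ell_{i4}\ \operatorname{Re}\{(\ell_{i_04}+\sqrt{-1}\,\ell')^{K-4k}\}.$$
This is a product of harmonic polynomials in mutually orthogonal variables. It is therefore harmonic, and its degree is $K-1$.

Let $P_S$ project onto the part of $\mathcal X$ orthogonal to all $He_i$ with $i\in S\setminus\{i_0\}$. By (A), it has rank $p-k+1>K+1$, and $\xi_S=P_SHe_{i_0}\ne0$. Define
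$$\Phi_k(\gamma,\omega)=\sum_{|S|=k}f_S(M\gamma)\langle H\gamma,A_{K,P_S}(\omega)\xi_S\rangle .$$
By Lemma 2, $\Phi_k=0$ when $\gamma$ has fewer than $k$ nonzero entries. If $\gamma$ has support $S$ of size $k$, only that term survives, and Lemma 1 gives
$$\Phi_k=\gamma_{i_0}^{K-4k}\prod_{i\in S}\gamma_i^4\ \langle\xi_S,A_{K,P_S}(\omega)\xi_S\rangle>0 .$$

Let $\mathcal C_k$ be the compact set of pairs $(\gamma,\omega)$ in which $|\omega|\le1$ and $\gamma$ is a unit vector with at most $k$ nonzero entries. Then $\Phi_1>0$ on $\mathcal C_1$. Suppose that a linear combination $\Psi$ of $\Phi_1,\ldots,\Phi_{k-1}$ is positive on $\mathcal C_{k-1}$. The set $\mathcal C_k\cap\{\Psi\le0\}$ is compact and disjoint from $\mathcal C_{k-1}$, so $\Phi_k$ is bounded away from zero on it. Since $\Phi_k\ge0$ on $\mathcal C_k$, adding a large multiple of $\Phi_k$ makes $\Psi$ positive on $\mathcal C_k$. Induction up to $k=m$ gives (15).

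**Part (iii).** Let $\sigma=1$, $Y=(1+|z|^2)^{1/2}$ and $R=1+|\mu|$. Using the construction for $S=\{i\}$, put $f_i=4\langle v_{i1},r\rangle\langle v_{i2},r\rangle-2$.

Weighting by $e^{-|r|^2/2}$ changes the law of $r$ to $N(\rho/2,M/2)$, and $\langle v_{i1},v_{i2}\rangle=1$. So, if $\gamma$ has at most one nonzero entry,
$$E(e^{-|r|^2/2}f_i)=w\gamma_i^2,\qquad w=Ee^{-|r|^2/2}.$$

Let $P_i$ project onto the part of $\mathcal X$ orthogonal to $He_i$, and take
$$g=e^{-|r|^2/2}\Big(a^{3/2}Y^{-6}z+a\sum_if_iY^{-4}P_iz\Big).$$
At $\gamma=te_i$ we have $P_ib=0$. For fixed $l$, $EY^{-l}$ is of exact order $R^{-l}$. Since $p\ge7$, Lemma 1 gives
$$q(g)\ge wR^{-6}(ca^{3/2}-Ca^{3/2}|t|R+ca\,t^2R^2),\qquad E|g|^2\le Ca^2wR^{-6}.$$
The bracket is at least $ca^{3/2}-Ca^2$ for all $t$. Thus (4) is positive everywhere when $a$ is small. ∎

### S5 Proof of Theorem 4

Measure $y$ in units of $\sigma$. Put $\nu=h-p>p$, so that $s=p/\nu<1$. Let $\gamma$ have at most $n-h=\lfloor(n-p)/2\rfloor$ nonzero entries. Constants below do not depend on $L_0\ge e$.

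At least $h$ rows are clean, so $\tilde\tau\le|\epsilon|$. The retained rows include at least $2h-n\ge p$ clean ones. By (A),
$$|\tilde\theta-\theta|\le C|\epsilon|.$$
With $B=L_0(1+|\theta|)^s$, it follows that
$$|X\hat\beta^*-\theta|\le|\tilde\theta-\theta|+\Lambda\le CB(1+|\epsilon|).$$

These inequalities are deterministic and uniform in $\gamma$, which proves the breakdown statement. If $\epsilon=0$, then $\tilde\theta=\theta$ and $\Lambda=0$, which proves exact fit. Taking expectations bounds the risk by $C_1B^2$. Since $2s\le4p/(n-p)$, this proves (iii).

For (i), we may assume $|b|^2<C_1B^2$, as otherwise least squares already has the larger risk. Then $1+|\mu|\le CB^{1/s}$, and the margin in (1) is at least $cB^{-\kappa\nu/p}$.

If $\theta$ lies in the ball, projection does not increase the loss. If it does not, the loss after projection is at most $4|\tilde\theta-\theta|^2\le C|\epsilon|^2$.

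Since $\tilde\tau\le|\epsilon|$, we have $1+|\theta|\le C(1+|\epsilon|)(\tilde\tau+|\tilde\theta|)/\tilde\tau$. So (3) gives $\Lambda\ge cB\tilde\tau/(1+|\epsilon|)$. The ball can therefore miss $\theta$ only if $\tilde\tau\le C(1+|\epsilon|)^2/B$.

Now $\tilde\tau^2$ is a minimum of finitely many noncentral $\chi^2_\nu$ variables, so $\Pr(\tilde\tau\le t)\le Ct^\nu$. Splitting according to whether $|\epsilon|\le\log B$, projection adds at most $C(\log B)^{2\nu+2}B^{-\nu}$ to the risk. Because $\kappa<p$ and $B\ge L_0$, this is strictly smaller than the margin when $L_0$ is large. ∎

### S6 Proof of Theorem 5

The constants in this proof are absolute. Condition (A) holds almost surely, and $H$ is a uniformly distributed projection of rank $p$. For a fixed unit vector $x$, the beta variable $|Hx|^2$ lies within any fixed relative error of $p/n$, except with probability $2e^{-cp}$.

The standard net argument (Baraniuk et al., 2008, Theorem 5.2) then gives the following. If $c_0$ is small, with probability at least $1-2e^{-c_0p}$,
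$$\frac p{2n}|x|^2\le|Hx|^2\le\frac{2p}n|x|^2\qquad\text{for all $x$ with at most $2m$ nonzero entries.}$$
On this event $|Mx|^2\ge|x|^2/2$ for such $x$. By Lemma 5 and Theorem 4, it suffices to verify (15).

Let $K$ be the largest even integer not exceeding $(p-1)/3$, and put $J=K-1$. A small $c_0$ forces $p\ge40$, so $p/4\le J\le p/3$. The eigenvalues of $\bar A=A_K(\omega)/(p-1)$ on $\mathcal X$ lie in $[2/3,1]$.

*Geometry.* Consider vectors $\gamma,\gamma'$ with at most $m$ nonzero entries, normalized by $|M\gamma|=|M\gamma'|=1$. Put $t=\langle M\gamma,M\gamma'\rangle$ and $b'=H\gamma'$. The inequalities above give $|b'|\le3|b|$ and $|b-b'|\le4(1-t)^{1/2}|b|$. With $\delta=1/256$, it follows that
$$|\langle b,\bar Ab'\rangle|\le3|b|^2\ \text{ always},\qquad \langle b,\bar Ab'\rangle\ge|b|^2/3\ \text{ if }t\ge1-\delta. \tag{16}$$

*Zonal harmonics.* Let $d=n-p$. Let $G$ be the Gegenbauer polynomial of degree $J$ for dimension $d$, normalized by $G(1)=1$. Then $f_{\gamma'}(r)=|r|^JG(\langle r,M\gamma'\rangle/|r|)$ is a homogeneous harmonic polynomial on $\mathcal N$.

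By the three-term recurrence (Szegő, 1975, Section 4.7), the zeros of $G$ are the eigenvalues of a symmetric tridiagonal matrix with zero diagonal. Its squared off-diagonal entries are
$$\frac{j(j+d-3)}{(2j+d-2)(2j+d-4)}\le\frac jd,\qquad 1\le j<J.$$
So every zero has absolute value at most $2(J/d)^{1/2}\le1/2$.

As $J$ is odd, $G(t)=t\prod_j(t^2-x_j^2)/(1-x_j^2)$, where the $x_j$ are the positive zeros. For $|t|\le1$, each fraction has absolute value at most $\max(t^2,1/3)$. For $1-\delta\le t\le1$, each is at least $t^4$. Hence
$$|G(t)|\le(1-\delta)^J\ \text{ for }|t|\le1-\delta,\qquad G(t)\ge t^{2J}\ \text{ for }1-\delta\le t\le1. \tag{17}$$

*Summing over a net.* Choose a set $\Gamma$ of normalized vectors such that every normalized $\gamma$ has some $\gamma'\in\Gamma$ with $t\ge1-\delta/4$. Covering each of the $\binom nm$ spheres separately gives $\log|\Gamma|\le Cm\log(en/m)$.

Consider $\sum_{\gamma'\in\Gamma}f_{\gamma'}(M\gamma)\langle b,\bar AH\gamma'\rangle$. Terms with $|t|\ge1-\delta$ are nonnegative, by (16), (17) and the oddness of $G$. The sum is therefore at least
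$$|b|^2\left\{\tfrac13(1-\delta/2)^J-3|\Gamma|(1-\delta)^J\right\}.$$
This is positive when $c_0$ is small, which proves (15). ∎
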